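# The Lifetime of Labels in the Multi-Target Bayes Filter under Random Waypoint Motion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Labels allow the multi-target Bayes filter to produce tracks, but every ambiguous encounter between targets erodes them. We ask when the labeled filtering density becomes indistinguishable from its unlabeled version with labels attached at random. We answer this for $n$ persistent targets that move independently between random waypoints and are observed perfectly but anonymously. Under three explicit conditions on a single scan, the mean total variation distance between the two densities falls from near one to near zero within a bounded number of scans of $t_*=2\log n/\log(1/a)$. Here $a$ is the mean posterior probability of a correct scan-to-scan association. The conditions are verified for a cell model at every target density, and for bounded arrival errors at low density. Under the same conditions, no label-blind sensor extends the lifetime. One hypothesis sampled from the filter retains label information for $t_*/2$ scans, and $n^2$ sampled hypotheses retain it for the full $t_*$.**

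***Index Terms*—Labeled random finite sets, Multi-target Bayes filter, Label switching, Cutoff, Symmetric group**

## I. INTRODUCTION

Vo and Vo [1] introduced labeled random finite sets (RFSs) to obtain tracks from the multi-target Bayes filter, and showed that the generalized labeled multi-Bernoulli (GLMB) family is conjugate. The exact GLMB filter therefore holds all the information about identity that the data provide. This paper asks how long that information lasts. The question has three difficulties:

- dimension: the labels can be assigned to $n$ targets in $n!$ ways;
- conditioning: the filter knows which targets have met, so its uncertainty cannot be found by averaging over encounters;
- dependence: each label can be almost uniform while the labels together remain informative.

Mixing of labels after close encounters is well documented [2], [3]. Identity management methods propagate distributions on permutations through their Fourier coefficients [4], [5], and the entropy of one association step is studied in [6]. We know of no sharp result on the time at which the labels are lost.

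The closest mathematical results are of three kinds. Sharp mixing times are known for walks driven by a conjugacy class, where the encounters are not revealed [7], [8], [9]. With the encounters revealed, they are known for a single label, whose distribution evolves by repeated averaging [10], [11]. For the whole permutation with revealed encounters, work on anonymous communication gives logarithmic or polylogarithmic upper bounds in related routing models [12], [13].

We obtain a sharp threshold for the whole permutation with revealed encounters. For random waypoint motion, a perfect sensor and conditions (C1)–(C3) below, the labels are lost at $t_*=2\log n/\log(1/a)$, within a window of bounded width. This is twice the lifetime achieved by one sampled hypothesis. The upper bound uses the Fourier method of Diaconis and Shahshahani [7], with character estimates for permutations that act within clusters. The lower bound uses only the $n\times n$ matrix of label marginals. There are no births or deaths in our model, and we make no claim about constant velocity motion.

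## II. BACKGROUND

### A. Labeled RFSs

A labeled RFS is a random finite set of pairs $(x,\ell)$ with distinct labels $\ell$. Deleting the labels gives its unlabeled version. We use the fixed label set $[n]=\{1,\dots,n\}$. The filtering density $\tilde\pi_t$ is the law of the labeled state given the first $t$ scans. It is a GLMB with one term for each association history [1].

A sensor is *label-blind* if each scan is generated from the current unlabeled state and independent noise. This includes the missed detections, clutter and measurement noise of [1].

### B. Representations of the Symmetric Group

For a partition $\lambda$ of $n$, let $V_\lambda$ be the irreducible unitary representation of $S_n$. Write $d_\lambda$ for its dimension and $\bar\chi_\lambda$ for its character divided by $d_\lambda$. For a distribution $q$ on $S_n$, let $\hat q=\sum_g q(g)g$, acting on $V_\lambda$, and put

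$$a_\lambda(q)=\operatorname{tr}(\hat q^*\hat q)/d_\lambda .$$

We use Plancherel's formula, Schur's lemma and orthogonality relations, the branching rule, and the following facts. See [14], [15] for the classical ones.

*1) Removing a row:* Let $\tilde\lambda$ be $\lambda$ without its first row. Suppose it has $r$ boxes and column lengths $\tilde\lambda'_j$. By Pieri's rule, $V_\lambda$ is contained in the representation induced from $(\text{trivial})\otimes V_{\tilde\lambda}$ of $S_{n-r}\times S_r$. By the hook formula,

$$\frac{\binom nr d_{\tilde\lambda}}{d_\lambda}=\prod_{j=1}^{\lambda_1}\Big(1+\frac{\tilde\lambda'_j}{\lambda_1-j+1}\Big).\tag{1}$$

The same holds for columns, with the sign representation in place of the trivial one.

*2) Transpositions:* Frobenius' formula gives $\bar\chi_\lambda(\text{transposition})\le\lambda_1/n$.

*3) The Féray–Śniady bound [16]:* There is an absolute constant $C_0$ such that

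$$|\bar\chi_\lambda(g)|\le\big[C_0\max(\lambda_1,\lambda_1',|g|)/n\big]^{|g|},\tag{2}$$

where $|g|$ is the least number of transpositions with product $g$.

## III. LABEL CONTENT

### A. Definition

**Definition:** The *label content* $\Delta_t$ is the total variation distance between $\tilde\pi_t$ and its average over all $n!$ relabelings.

Thus $\Delta_t=0$ exactly when the labeled filter is the unlabeled filter with labels attached uniformly at random.

### B. The Waypoint Model

A target has state $(u,v)$, where $u$ is the point it has just reached and $v$ is its next waypoint. Between scans it arrives at a point with density $f(\cdot|v)$, and independently draws a new waypoint from a fixed nonatomic distribution. Initial waypoints have the same distribution. The model may depend on $n$.

The $n$ targets are independent, and their labeled state at time $0$ is known. Unless stated otherwise, the sensor is *perfect*: it reports the unlabeled set of states.

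For the analysis, index the states by their true labels. The *links* $(v^i_{k-1},u^i_k)$ are then i.i.d. over $i$ and $k$. An association $\theta\in S_n$ at scan $k$ joins $v^i_{k-1}$ to $u_k^{\theta(i)}$. Under the posterior, the associations at different scans are independent, with distributions

$$q_k(\theta)\propto\prod_i f\big(u_k^{\theta(i)}\,\big|\,v^i_{k-1}\big).$$

Let $\mu_t$ be the law of $\theta_t\circ\cdots\circ\theta_1$, which assigns the labels to the current states. Then $\Delta_t$ is the distance of $\mu_t$ from the uniform distribution, and it is nonincreasing in $t$.

In this indexing the true associations are the identity. The filter sees the data with the indices scrambled, which does not affect $\Delta_t$. Given those data, the true associations are themselves a draw from the posterior.

Fix a symmetric relation $\sim$ on waypoints such that $v\sim v'$ whenever $f(u|v)f(u|v')>0$ for some $u$. Its connected components among the $n$ waypoints of a scan are the *clusters*. The posterior $q$ of that scan is a product, over clusters $J$, of distributions on $S_J$.

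Let $\theta,\theta'$ be independent draws from $q$. Put $M(i,j)=q(\theta(i)=j)$ and $\alpha(S)=\Pr(\theta=\theta'\text{ on }S)$. For a target $i$ in cluster $J$, define

$$B_i=|J|,\qquad w_i=M(i,i),\qquad y_i=\max_{\emptyset\ne S\subseteq J}\alpha(S)^{1/|S|}.$$

We omit the index when $i=1$, and set $a=\mathbb Ew$. Since the truth is a posterior draw, $a=\mathbb E\,a(q)$, where

$$a(q)=\frac1n\sum_i\alpha(\{i\})=\frac1n\|M\|^2$$

and $\|\cdot\|$ is the Frobenius norm.

The conditions are as follows, for some fixed $c\in(0,1)$ and all large $n$:

- **(C1)** $\mathbb EB^4\le1/c$ and $\Pr(B=2,\ y\le1-c)\ge c$.
- **(C2)** $\mathbb Ey\le(1-c)\sqrt a$.
- **(C3)** $2\,\mathbb E[w\log(1/w)]\ge(1+c)\,a\log(1/a)$.

*Remark:* (C1) requires small clusters and a supply of ambiguous pairs. It keeps $a$ away from $0$ and $1$, because $1/B_i\le\alpha(\{i\})\le y_i$. (C2) limits the information carried by large groups of labels. (C3) prevents a few unusually clean tracks from dominating.

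*Example 1 (cells):* Divide $[0,1)$ into $\lceil n/\rho\rceil$ equal cells. Waypoints are uniform, and a target arrives uniformly within the cell of its waypoint. Here $v\sim v'$ means that the cells coincide.

*Example 2 (bounded errors):* Waypoints are uniform on a flat torus. A target arrives at $v+\varepsilon\zeta$, where $\zeta$ has a fixed density that is positive on the open unit ball and zero elsewhere. Here $v\sim v'$ means $|v-v'|<2\varepsilon$, and $\varepsilon$ is chosen so that $(n-1)\Pr(v\sim v')=\rho$.

Section V verifies (C1)–(C3) for every $\rho>0$ in Example 1, and for all sufficiently small $\rho>0$ in Example 2.

## IV. THE LIFETIME OF THE LABELS

**Proposition 1:** *In the waypoint model, let $t=t(n)$ satisfy $na^{t/2}\to\nu\in(0,\infty)$.*

*(i) Under (C1) and (C2), for the perfect sensor and for every label-blind sensor,*

$$\limsup_n\mathbb E\Delta_t\le\tfrac12\sqrt{e^{\nu^2}-1}.$$

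*(ii) Under (C1) and (C3), for the perfect sensor and $\nu\ge1$,*

$$\liminf_n\mathbb E\Delta_t\ge1-C/\nu,$$

*where $C$ depends only on $c$.*

*Consequently, under (C1)–(C3) and with the perfect sensor, $\mathbb E\Delta_t\to1$ if $t_*-t\to\infty$, and $\mathbb E\Delta_t\to0$ if $t-t_*\to\infty$, where*

$$t_*=\frac{2\log n}{\log(1/a)}.$$

The last assertion follows from (i), (ii) and monotonicity by passing to subsequences. In the proofs, $t$ is of order $\log n$, and $C$ denotes constants depending only on $c$.

### A. Regular Scans

Call a scan *regular* if the averages over $i$ of

$$B_i,\qquad\alpha(\{i\}),\qquad y_i,\qquad\mathbf 1\{B_i=2,\ y_i\le1-c\}$$

are all within $n^{-1/4}$ of their expectations. Regularity can be determined from the scrambled data.

Deleting link $i$ changes each of the corresponding sums by at most $B_i^2$. By the Efron–Stein inequality and (C1), each average has variance $O(1/n)$. Hence all of $O(\log n)$ scans are regular with probability tending to one. The same argument applies to the averages of $w_i$ and $w_i^{1+\beta}$, for fixed $\beta>0$.

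Condition on the unordered collection of links at every scan. The remaining randomness conjugates the $q_k$ by independent uniform permutations. By Schur's lemma, averaging $\hat q_k\hat q_k^*$ over this conjugation gives $a_\lambda(q_k)I$. Applying this for $k=1,\dots,t$ in turn, and using Cauchy–Schwarz and Plancherel, gives the conditional bound

$$4\,\mathbb E\Delta_t^2\le\sum_{\lambda\ne(n)}d_\lambda^2\prod_{k=1}^ta_\lambda(q_k).\tag{3}$$

### B. Loss of the Labels

Fix a regular scan, and let $h$ be the law of $g=\theta^{-1}\theta'$. It is a product of laws $h_J$ over the clusters. Each $h_J$ is a positive definite function. The operator $T=\sum_gh(g)g=\hat q^*\hat q$ is positive semidefinite in every unitary representation.

**Lemma 1:** *Under (C1) there is $\delta_0>0$ such that, for large $n$ and $\lambda_1=n-r$ with $1\le r\le\delta_0n$,*

$$a_\lambda(q)\le a(q)^r e^{Cr^2/n}.$$

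*Proof:* Write $b=a(q)$, which is bounded away from zero. Choose $\delta_0\le\min(1/4,b/2)$ uniformly over regular scans. Let $I_r(g)$ be the number of $r$-subsets invariant under $g$.

Since $T$ is positive semidefinite, its trace on $V_\lambda$ is at most its trace on the induced representation of Section II-B. The latter is at most $d_{\tilde\lambda}\,\mathbb EI_r(g)$. The ratio (1) is at most $e^{r/(n-2r+1)}$, so

$$a_\lambda(q)\le e^{2r/n}\,\mathbb EI_r(g)\Big/\binom nr.\tag{4}$$

Let $F$ be the number of fixed points of $g$. It has mean $bn$ and is a sum of independent cluster contributions, with $\sum_J|J|^2\le Cn$. For $0\le j\le r$, Hoeffding's lemma gives

$$\mathbb EF^j\le(bn)^j\,\mathbb Ee^{j(F-bn)/(bn)}\le(bn)^je^{Cr^2/n}.$$

An invariant set consists of fixed points and nontrivial cycles. The number of unions of nontrivial cycles with total size $j$ is at most the coefficient $c_j$ of $x^j$ in $\exp(n\sum_{l\ge2}x^l)$. With $x=r/(bn)\le1/2$,

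$$\mathbb EI_r\le\sum_{j\le r}c_j\frac{\mathbb EF^{r-j}}{(r-j)!}\le\frac{(bn)^r}{r!}e^{Cr^2/n}\sum_jc_jx^j\le\frac{(bn)^r}{r!}e^{Cr^2/n+2nx^2}.$$

Substitute this into (4) and use $n^r/r!\le\binom nre^{r^2/n}$. ∎

For the remaining partitions we remove one cluster at a time. Let $G$ be the stabilizer of a set $A\subseteq[n]$, and list the clusters as $J_1,J_2,\dots$. Let $G_j$ be the subgroup of $G$ fixing every point of $J_1\cup\dots\cup J_{j-1}$. Put

$$T_j=\sum_{g\in G\cap S_{J_j}}h_{J_j}(g)g,\qquad\text{so that}\qquad\prod_jT_j=\sum_{g\in G}h(g)g.$$

**Lemma 2:** *For every unitary representation $V$ of $G$,*

$$\frac{\operatorname{tr}_V\prod_jT_j}{\dim V}\le\prod_jm_j,$$

*where $m_j\in[0,1]$ is the maximum of $\operatorname{tr}_WT_j/\dim W$ over irreducible $G_j$-subrepresentations $W$ of $V$.*

*Proof:* A positive definite function remains positive definite on a subgroup. Hence the $T_j$ are commuting positive semidefinite contractions.

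The operator $P=T_1\cdots T_{j-1}$ commutes with $G_j$. On the isotypic decomposition of $V$ under $G_j$, it therefore has the form $\bigoplus_WP_W\otimes I_W$ with $P_W\ge0$. It follows that

$$\operatorname{tr}(PT_j)=\sum_W\operatorname{tr}P_W\operatorname{tr}_WT_j\le m_j\operatorname{tr}P.$$

Induction on $j$ completes the proof. ∎

**Lemma 3:** *Assume (C1) and (C2). The following hold for large $n$, uniformly over regular scans.*

*(a) For each $\delta\in(0,1)$ there is $c_1>0$ such that $a_\lambda(q)\le e^{-c_1n}$ whenever $\lambda_1<(1-\delta)n$.*

*(b) For each $\gamma>0$ there is $L$ with the following property. Every $\lambda$ has an integer $r=r(\lambda)\in[0,n]$, independent of $q$, such that $d_\lambda^2\le(L+1)^{2n}n^r$ and*

$$r\ge\gamma n\quad\Longrightarrow\quad a_\lambda(q)\le\big((1-c/4)\sqrt a\,\big)^r.$$

*Proof of (a):* Apply Lemma 2 with $A=[n]$. List first $\lfloor\min(c,\delta)n/4\rfloor$ two-point clusters with $y_i\le1-c$, which exist by regularity. For each of them, $h_J$ gives the transposition mass $1-y_i^2\ge c$.

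By the branching rule, the shapes met at these steps have at least $(1-\delta/2)n$ boxes and first row shorter than $(1-\delta)n$. Their normalized character at a transposition is at most $1-\delta/2$. Thus each of these factors satisfies $m_j\le1-c\delta/2$.

*Proof of (b):* Let $\bar y$ be the average of the $y_i$. By (C2), we can fix $\eta\in(0,1)$ with $\bar y+2\eta\le(1-c/2)\sqrt a$. By (C1), we can fix $B_0$ such that at most $\eta n$ targets lie in clusters larger than $B_0$. Take $L$ large, with $C_0/\sqrt L\le\eta^{B_0}$.

Starting from $\lambda$, remove the first row or the first column as long as one of them has length at least $n/L$. After at most $L$ removals, there remains a shape $\xi$ whose rows and columns are all shorter than $n/L$. Let $r$ be its number of boxes.

By transitivity of induction, $V_\lambda$ lies in a representation induced from $U\otimes V_\xi$ of $S_{n-r}\times S_r$. Here $U$ is induced from a one-dimensional representation of a product of at most $L$ symmetric groups. The total dimension $D$ is a multinomial coefficient times $d_\xi$. Hence $d_\lambda\le D\le(L+1)^n\sqrt{r!}$, which is the first claim.

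At each removal, the column lengths in (1) satisfy $\tilde\lambda'_j\le n/j$. The logarithm of (1) is therefore at most

$$\sum_{j=1}^{\lambda_1}\frac{n}{j(\lambda_1-j+1)}\le2L(1+\log n).$$

So $D/d_\lambda\le(en)^{2L^2}$. Positivity of $T$ and the formula for an induced character give

$$a_\lambda(q)\le(en)^{2L^2}\;\mathbb E_A\,\frac{\operatorname{tr}_{U\otimes V_\xi}\prod_jT_j}{\dim(U\otimes V_\xi)}.\tag{5}$$

Here $A$ is a uniform $r$-subset, and $V_\xi$ carries the action on $A$.

Fix $A$. Call $J_j$ *early* if at least $n/\sqrt L$ points of $A$ lie in $J_j\cup J_{j+1}\cup\cdots$. Fewer than $n/\sqrt L$ points of $A$ lie outside the early clusters.

At an early cluster, each $W$ in Lemma 2 has the form $W'\otimes V_{\xi'}$, where $\xi'\subseteq\xi$ has at least $n/\sqrt L$ boxes. Suppose also that $|J_j|\le B_0$. For large $n$, (2) bounds $|\bar\chi_{\xi'}|$ by $\eta^{B_0}$ at every nonidentity permutation of $S=A\cap J_j$. If $S$ is nonempty, it follows that

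$$m_j\le\alpha(S)+\eta^{B_0}\le\prod_{i\in S}(y_i+\eta).$$

For all other clusters we use $m_j\le1$.

Put $\tilde y_i=y_i+\eta$ if $B_i\le B_0$, and $\tilde y_i=1$ otherwise. These numbers are at least $\eta$, and their average is at most $\bar y+2\eta$. The normalized trace in (5) is thus at most $\eta^{-n/\sqrt L}\prod_{i\in A}\tilde y_i$. Maclaurin's inequality gives

$$a_\lambda(q)\le(en)^{2L^2}\,\eta^{-n/\sqrt L}\,\big((1-c/2)\sqrt a\,\big)^r.$$

For $r\ge\gamma n$, the claim follows by taking first $L$ and then $n$ large. ∎

*Proof of Proposition 1(i):* Suppose all scans are regular. Then $\prod_ka(q_k)=(1+o(1))a^t$. The partitions with $\lambda_1=n-r$ satisfy

$$\sum d_\lambda^2\le\binom nr^2r!\le n^{2r}/r!.$$

By Lemma 1, for $1\le r\le\delta n$ with $\delta\le\delta_0$, they contribute to (3) at most

$$\frac{(\nu^2+o(1))^r}{r!}\exp\!\Big(\frac{Cr^2\log n}{n}\Big).$$

Since $r/\log(r+2)$ is increasing, $r\log n/n\le2\delta\log(r+2)$ in this range. Fix $\delta$ so small that the exponential is at most $(r+2)^{r/2}$. By dominated convergence, these terms sum to at most $e^{\nu^2}-1+o(1)$.

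Now let $\lambda_1<(1-\delta)n$. Take $c_1$ from Lemma 3(a), choose $\gamma$ with $\gamma\log n\le c_1t/2$ for large $n$, and take $L$ from Lemma 3(b). The term of $\lambda$ in (3) is at most

$$(L+1)^{2n}e^{-c_1nt/2}\qquad\text{if }r(\lambda)<\gamma n,$$

and at most

$$(L+1)^{2n}(na^{t/2})^r(1-c/4)^{rt}\qquad\text{if }r=r(\lambda)\ge\gamma n.$$

Both bounds are $e^{-\Omega(n\log n)}$, and there are only $e^{O(\sqrt n)}$ partitions. Therefore, uniformly over regular scans,

$$\sum_{\lambda\ne(n)}d_\lambda^2\prod_{k=1}^ta_\lambda(q_k)\le e^{\nu^2}-1+o(1).\tag{6}$$

With (3), this proves the bound for the perfect sensor.

The filtering density for any other label-blind sensor is the conditional expectation of the perfect-sensor density given that sensor's data. Label content is a convex function of the density, so its mean cannot increase. ∎

### C. Retention of the Labels

*Proof of Proposition 1(ii):* Let $M_k$ be the marginal matrix of $q_k$. Then $R=M_1\cdots M_t$ is the marginal matrix of $\mu_t$. Score an assignment $\omega$ by

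$$Y(\omega)=n\sum_\ell R(\ell,\omega(\ell))-n.$$

The true assignment is a draw from the posterior and has score $Y(\mathrm{id})=n\operatorname{tr}R-n$. Hence, for an independent uniform $\omega$,

$$\mathbb E\Delta_t\ge\Pr\big(Y(\mathrm{id})>\nu^2/2\big)-\Pr\big(Y(\omega)>\nu^2/2\big).\tag{7}$$

We first fix $\beta$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $w\log^2w\le1$ give

$$\mathbb Ew^{1+\beta}\le a-\beta\,\mathbb E[w\log(1/w)]+\beta^2/2.$$

By (C3), a sufficiently small fixed $\beta\in(0,1)$ therefore satisfies

$$\mathbb Ew^{1+\beta}\le a^{1+\beta/2+c\beta/4}.\tag{8}$$

Condition on the unordered links. We may assume that all scans are regular, and that the averages of $w_i$ and $w_i^{1+\beta}$ are also within $n^{-1/4}$ of their expectations.

*1) A uniform assignment.* Let $E$ be the matrix with all entries $1/n$. The argument for (3), applied to the standard representation, gives

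$$\mathbb E\|R-E\|^2=(n-1)\prod_k\frac{\|M_k\|^2-1}{n-1}\le(n-1)\prod_ka(q_k).\tag{9}$$

Given $R$, the score $Y(\omega)$ has mean zero and variance $n^2\|R-E\|^2/(n-1)$. So $\mathbb EY(\omega)^2\le\nu^2+o(1)$, and the second probability in (7) is at most $4/\nu^2+o(1)$.

*2) The true assignment.* Write $R=R'R''$, where $R'$ is the product of the first $\lfloor t/2\rfloor$ matrices. Put

$$X_i=n\prod_kM_k(i,i),\qquad Q=\sum_{i\ne j}R'(i,j)R''(j,i).$$

All entries are nonnegative, so

$$Y(\mathrm{id})\ge\sum_iX_i+nQ-n.\tag{10}$$

The factors of $X_i$ are independent. Hence $\sum_i\mathbb EX_i\to\nu^2$, and by (8),

$$\sum_i\mathbb EX_i^{1+\beta}\le(1+o(1))\,n^{2+\beta}a^{t(1+\beta/2+c\beta/4)}\to0.$$

For $X_i'=X_i\mathbf 1\{X_i\le1\}$, it follows that $\sum_i\mathbb E(X_i-X_i')\to0$ and $\sum_i\mathbb EX_i'^2\to0$.

Two distinct targets sample the links of each scan without replacement. Therefore

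$$\mathbb EX_i'X_j'\le\Big(\frac n{n-1}\Big)^t\,\mathbb EX_i'\,\mathbb EX_j'\qquad(i\ne j).$$

Chebyshev's inequality now shows that $\sum_iX_i\to\nu^2$ in probability.

To treat $Q$, conjugate $R''$ by a further independent uniform permutation. This does not change the joint law of $R'$ and $R''$. Let $\tau'$ and $\tau''$ be their traces. The mean of $Q$ over the conjugation is

$$\bar Q=\frac{(n-\tau')(n-\tau'')}{n(n-1)},\qquad\text{so that}\qquad n\bar Q-n\ge-2(\tau'+\tau'').$$

By Schur's lemma,

$$\mathbb E\tau'=1+(n-1)\prod_{k\le t/2}\frac{\operatorname{tr}M_k-1}{n-1}\le C\nu.$$

The analogue of (9) gives $\mathbb E\|R'\|^2\le C\nu$. The same two bounds hold for $R''$.

The space of matrices with zero diagonal decomposes into the trivial representation, two copies of $V_{(n-1,1)}$, and one copy each of $V_{(n-2,2)}$ and $V_{(n-2,1,1)}$. Let $R'_\lambda$ and $R''_\lambda$ be the isotypic components of the off-diagonal parts of $R'$ and of the transpose of $R''$. By Schur orthogonality, the variance of $Q$ over the conjugation is at most

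$$\sum_{\lambda\ne(n)}\|R'_\lambda\|^2\|R''_\lambda\|^2/d_\lambda.$$

The last two representations have dimension of order $n^2$. The $(n-1,1)$ component consists of the off-diagonal arrays $x_i+z_j$ with $\sum x_i=\sum z_j=0$. Such an array has squared norm at least $(n-2)(|x|^2+|z|^2)$. Since $R'$ is doubly stochastic, its inner product with this array is $-\sum_i(x_i+z_i)R'(i,i)$. Thus

$$\|R'_{(n-1,1)}\|^2\le2\|R'\|^2/(n-2),$$

and likewise for $R''$. Combining these estimates,

$$\mathbb E(nQ-n\bar Q)^2\le C\,\mathbb E\|R'\|^2\,\mathbb E\|R''\|^2\le C\nu^2.$$

By (10) and Markov's inequality, $\Pr(Y(\mathrm{id})\le\nu^2/2)\le C/\nu+o(1)$. Substitution into (7) completes the proof. ∎

*Remark:* By (9) and Cauchy–Schwarz, the posterior of any one label has mean distance at most $\frac12\sqrt{(1+o(1))na^t}+o(1)$ from uniform, for $t=O(\log n)$. Through the second half of the lifetime, apart from its two ends, a typical label is therefore almost uniform while $\Delta_t$ is near one.

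### D. Sampled Hypotheses

Suppose that a tracker keeps $N$ assignments and extends each one at every scan by an independent draw from $q_k$. Number the current measurements at random. Let $\Delta_t^{(N)}$ be the total variation distance between the joint laws of

$$(\text{list},\ \text{true assignment})\qquad\text{and}\qquad(\text{list},\ \text{independent uniform assignment}).$$

By data processing, $\Delta^{(N)}_t$ is nonincreasing in $t$ and is at most $\mathbb E\Delta_t$.

**Proposition 2:** *Assume the waypoint model, the perfect sensor and (C1)–(C3). Put $T_N=t_*/2$ for $N=1$, and $T_N=t_*$ for $N=n^2$. In both cases $\Delta_t^{(N)}\to1$ if $T_N-t\to\infty$, and $\Delta_t^{(N)}\to0$ if $t-T_N\to\infty$.*

*Proof:* In the true indexing, a sampled assignment is its own error permutation. Condition on all scans being regular. The error is then a product of independent, conjugation-invariant permutations. Each has the cycle type of $\theta^{-1}\theta'$, because the truth is a posterior draw. The Fourier transform of the error is therefore $\bar a_\lambda^{\,t}I$, where $\bar a_\lambda=\mathbb E[a_\lambda(q)\mid\text{regular}]$.

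*1) One hypothesis.* Here $\Delta_t^{(1)}$ is the distance of the error from uniform. Let $na^t\to\nu$. The Plancherel sum $\sum_{\lambda\ne(n)}d_\lambda^2\bar a_\lambda^{\,2t}$ is an average of the left side of (6) over $2t$ independent regular scans. Hence

$$\limsup_n\Delta_t^{(1)}\le\tfrac12\sqrt{e^{\nu^2}-1}.$$

Conversely, the fraction of correctly sampled links in a scan has mean $a$ and variance $O(1/n)$. This follows from Section IV-A and independence across clusters. With probability tending to one, all these fractions are within $n^{-1/4}$ of $a$.

Given their sizes, the sets of correct links are independent uniform subsets. The number of labels that are correct at every scan then has mean $\nu+o(1)$ and variance at most its mean. All these labels are fixed points of the error, whereas a uniform permutation has one fixed point on average. Thresholding at $\nu/2$ gives $\liminf_n\Delta_t^{(1)}\ge1-6/\nu$.

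*2) $n^2$ hypotheses.* The upper bound follows from Proposition 1. For the lower bound, let $na^{t/2}\to\nu\ge1$. Let $F_j(\omega)$ count the agreements between $\omega$ and the $j$th hypothesis, and put

$$\hat Y(\omega)=\frac nN\sum_j\big(F_j(\omega)-1\big).$$

Given the data and $\omega$, the summands are independent and $\hat Y(\omega)$ has mean $Y(\omega)$. Since $N=n^2$,

$$\mathbb E\big(\hat Y(\omega)-Y(\omega)\big)^2\le\mathbb E\big(F_1(\omega)-1\big)^2.$$

The right side equals $1$ for uniform $\omega$. For the true assignment, $(F_1-1)^2$ is the sum of the characters of $(n)$, $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$, evaluated at the error. By Lemma 1, its mean over regular scans is $1+O(na^t+n^2a^{2t})=1+o(1)$. The test in (7) therefore works with $\hat Y$ in place of $Y$, with a larger constant $C$.

Monotonicity completes the proof in both cases. ∎

## V. DEMONSTRATION

**Proposition 3:** *Conditions (C1)–(C3) hold in Example 1 for every fixed $\rho>0$, and there*

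$$t_*=\frac{2\log n}{\log\big(\rho/(1-e^{-\rho})\big)}+o(1).$$

*They hold in Example 2 for every fixed $\rho\in(0,\rho_0)$, where $\rho_0>0$ depends on the dimension and the error density.*

*Proof for Example 1:* The posterior is uniform within each cell. Hence $w=1/B$ and $y=(B!)^{-1/B}\le B^{-1/2}$. The variable $B-1$ is binomial and converges, with all moments, to a Poisson variable of mean $\rho$. This gives (C1) and

$$a=\mathbb E(1/B)=a_\infty+O(1/n),\qquad a_\infty=(1-e^{-\rho})/\rho.$$

The strict form of Jensen's inequality, applied to the limit law of $B^{-1/2}$, gives (C2).

For (C3) it suffices to prove $2\Phi(\rho)>\Psi(\rho)$, where

$$\Phi(\rho)=e^{-\rho}\sum_{j\ge1}\frac{\rho^j\log j}{j!},\qquad\Psi(\rho)=(1-e^{-\rho})\log(1/a_\infty).$$

Both functions tend to zero as $\rho\to0$. Also $a_\infty=\int_0^1e^{-\rho x}dx\ge e^{-\rho/2}$. Differentiation gives

$$2e^\rho\Phi'(\rho)=\sum_{j\ge1}2\log\Big(1+\frac1j\Big)\frac{\rho^j}{j!},\qquad e^\rho\Psi'(\rho)\le\frac\rho2+\sum_{j\ge1}\frac1{j+1}\,\frac{\rho^j}{j!}.$$

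The first series dominates term by term, since $2\log2>1$ and $\log(1+1/j)>1/(j+1)$.

*Proof for Example 2:* For $\rho<1$, the cluster size is dominated by the total size of a subcritical branching process with binomial offspring. Its moments are therefore bounded. Uniformly in $n$, we have $\Pr(B\ge3)=O(\rho^2)$ and $\Pr(B=2)=\rho+O(\rho^2)$.

Consider two targets alone, conditioned on $v\sim v'$. Let $P$ and $1-P$ be the posterior probabilities of their two pairings, and put $s=2P(1-P)$. By scaling, the law of $s$ does not depend on small $\varepsilon$. Moreover $s>0$ with positive probability. This gives (C1) for small $\rho$. Up to errors $O(\rho^2)$,

$$a=1-\rho\,\mathbb Es,\qquad\mathbb Ey=1-\rho\,\mathbb E\big(1-\sqrt{1-s}\big),$$

$$\mathbb E[w\log(1/w)]=\rho\,\mathbb E\Big[P^2\log\frac1P+(1-P)^2\log\frac1{1-P}\Big].$$

When $s>0$, we have $1-\sqrt{1-s}>s/2$. The last bracket also exceeds $s/2$, because $\log(1/x)>1-x$ on $(0,1)$. These strict inequalities give (C2) and (C3) for small $\rho$. ∎

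Table I evaluates the formulas for Example 1. There all feasible associations are tied, so one sampled hypothesis is the same as one top-ranked hypothesis with ties broken at random.

The table also gives the time at which the number of feasible association histories reaches $n!$. To leading order this is $\log n/\mathbb E[B^{-1}\log B!]$. At the densities shown, the labels outlast this counting estimate.

**Table I.** Times in scans, divided by $\log n$, as $n\to\infty$.

| Targets per cell $\rho$ | $a$ | One hypothesis | Histories reach $n!$ | Exact filter |
|---|---|---|---|---|
| 0.1 | 0.952 | 20.2 | 29.3 | 40.3 |
| 1 | 0.632 | 2.18 | 3.28 | 4.36 |
| 10 | 0.100 | 0.43 | 0.64 | 0.87 |

## VI. CONCLUSION

For random waypoint motion, a perfect sensor and conditions (C1)–(C3), the labeled Bayes filter loses its labels abruptly after $2\log n/\log(1/a)$ scans. From then on it is close to the unlabeled filter with random labels, and no label-blind sensor delays this. Exact inference doubles the lifetime achieved by one sampled hypothesis. Either the matrix of label marginals or $n^2$ sampled hypotheses suffices to obtain the full lifetime.

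The proofs rely on fresh waypoints, which make the encounters at different scans independent. The lifetime under motion with memory, and the lifetime achieved by the ranked truncation of [1], remain open.
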